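\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}:}
\newcommand{\QED}{\hfill\emph{Q.E.D.}\bigskip}

\begin{document}

\title{Best-Case Uniform Rates for Kernel Estimators\\ of Absolutely Regular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Escanciano (2020) states the uniform rate $(nh^{d})^{-1/2}$, with no logarithm, for the stochastic error of kernel estimators of absolutely regular data. We ask whether any such process attains it. We consider compactly supported Lipschitz kernels and polynomially small bandwidths with $nh^{d}/\log n\to\infty$. For every stationary absolutely regular process with a density, the sup-norm error of the density estimator is asymptotically at least the value given by the law of the logarithm for independent data, exact constant included. No mixing rate is needed, and the bound holds simultaneously over bandwidths. It extends to regression numerators when the regressor has no ties. Uniformity over residuals from a H\"older class with entropy exponent $v_w$ costs a factor $h^{-v_w/2}$ for every absolutely regular process with no ties and a nondegenerate design, if $nh^{d+v_w}/\log n\to\infty$. This order is sharp for $v_w<2$. In contrast, we construct a real-valued strongly mixing process whose density estimator has uniform stochastic error $o_{\PP}((nh)^{-1/2})$. Under polynomial mixing and $nh^2\to\infty$, we apply the lower bound to conditional Expected Shortfall.

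\begin{description}
\item[Keywords:] Kernel estimation; Lower bounds; Law of the logarithm; Generated regressors; Absolute regularity; Strong mixing.
\item[\emph{JEL classification:}] C14; C22.
\end{description}
\end{abstract}

\section{Introduction}

The exact uniform rate of kernel estimators with independent data goes back to Stute (1982). Under regularity conditions, the stochastic error of the estimator of a density $f$ on $\R^d$, with kernel $K$ and bandwidth $h$, has a sup norm asymptotic to
\begin{equation}
\Vert K\Vert_2\,\Vert f\Vert_\infty^{1/2}\sqrt{\frac{2\log h^{-d}}{nh^d}}. \label{stute}
\end{equation}
See Gin\'e and Guillou (2002), and Einmahl and Mason (2000, 2005) and Varron and Van Keilegom (2012) for regression and for uniformity in the bandwidth. For dependent data most results are upper bounds, such as those of Hansen (2008) and Alvarez and Pinto (2023). Escanciano (2020, Theorem 2.1) states that for absolutely regular processes with a polynomial mixing rate the stochastic error is $O_{\PP}((nh^d)^{-1/2})$, uniformly over evaluation points and over infinite-dimensional classes of dependent variables and regressors.

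By (\ref{stute}), that statement fails for independent data.\footnote{Its proof bounds the empirical process by the radius $h^{d/2}$ of the indexing class, whereas the inequality of Doukhan, Massart and Rio (1995) involves the entropy integral up to that radius.} But independence need not be the most favorable case. Dependence can spread observations more evenly than independent sampling does, as stratification shows. It is therefore natural to ask which absolutely regular processes do attain the stated rate, and whether some improve on it.

We answer this question for compactly supported Lipschitz kernels and polynomially small bandwidths with $nh^d/\log n\to\infty$. First, (\ref{stute}) is an asymptotic lower bound for \emph{every} stationary absolutely regular process with a marginal density. No mixing rate, joint density or smoothness is assumed, and no data-driven choice among these bandwidths avoids the bound. The analogous bound holds for regression numerators if the regressor has no ties. Second, when the regressor is a residual from a H\"older class, the loss is a power of $h$. This holds for every absolutely regular process with no ties and a nondegenerate design, in a narrower range of bandwidths. Third, the first result depends on absolute regularity: there is a strongly mixing process on the line that beats the rate $(nh)^{-1/2}$ by more than any power of $\log n$.

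The closest results for dependent data that we know of are those of Neumann (1998) and Liu and Wu (2010). They obtain the behavior of the maximal deviation from approximations that need quantitative decay of the dependence and conditions on conditional densities. For generated regressors, Mammen, Rothe and Schienle (2012) give upper bounds with independent data. Our bounds are not minimax bounds, since they hold for each process separately.

The difficulty is that the supremum is determined by windows whose deviations have probability close to $h^d$. A bound on the variance or on the limit law at a point says nothing about such events, and without a mixing rate they are far rarer than the error of the usual coupling. We use instead a change of measure that makes most of $k$ blocks of time independent, at the price of a factor $e^{o(k)}$. This is a two-sided variant of the splitting-set argument of Marton and Shields (1994). We then reveal the windows one at a time, which gives martingale bounds small enough to pay that price. Finitely many repetitions carry a lower bound on conditional variability from short blocks to the whole sample.

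We use the following notation. The Euclidean norm is $|\cdot|$, and $\Vert K\Vert_2^2=\int K^2$. The total variation distance between two laws is the largest difference between the probabilities they give to an event. The unit H\"older ball of smoothness $\eta$ on $\mathcal S$ is $C_1^\eta(\mathcal S)$. The maximal correlation of two random elements is the largest correlation between square integrable functions of them. The letters $c$ and $C$ stand for positive constants whose values may vary. Probabilities of events that may be nonmeasurable are inner probabilities.

\section{Uniform Lower Bound Results}

Let $Z_t=(Y_t,X_t)$, $t\in\mathbb Z$, be random vectors with $X_t\in\R^p$, observed for $1\le t\le n$. Let $\beta_j$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge j}$ and the product of their laws. Let $\alpha_j$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over events $A$ of the first sequence and $B$ of the second. A stationary process is absolutely regular if $\beta_j\to0$, and strongly mixing if $\alpha_j\to0$.\footnote{The formula displayed for $\beta_j$ in Escanciano (2020) has the supremum outside the expectation, which makes it equivalent to $\alpha_j$. We use the standard definition, which is the one required by the results invoked there.}

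Let $\psi=(\varphi,W)$, where $\varphi$ is a real measurable function of $Z_t$ and $W$ is an $\R^d$-valued measurable function of $X_t$. Write $W_t=W(X_t)$, let $f_W$ be its density, and put
\[
T_\psi(w)=\E[\varphi(Z_t)\mid W_t=w]f_W(w),\qquad
\widehat T_{\psi,h}(w)=\frac1{nh^d}\sum_{t=1}^n\varphi(Z_t)K\Big(\frac{w-W_t}{h}\Big).
\]
The lower bounds hold for two centerings: $\overline T_{\psi,h}$ denotes either $\E\widehat T_{\psi,h}$ or any real-valued version of $T_\psi$.

\begin{assumption}\label{dgp}
\emph{$\{Z_t\}$ is strictly stationary and $\beta_j\to0$.}
\end{assumption}

\begin{assumption}\label{dens}
\emph{$W_t$ has a Lebesgue density $f_W$, and $\E|\varphi(Z_t)|<\infty$.}
\end{assumption}

\begin{assumption}\label{ker}
\emph{$K:\R^d\to\R$ is Lipschitz, has compact support and is not identically zero.}
\end{assumption}

\begin{assumption}\label{band}
\emph{The nonrandom sequences $0<a_n\le b_n$ satisfy $na_n^d/\log n\to\infty$, and $b_n\le n^{-\kappa}$ for some $\kappa>0$ and all large $n$.}
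\end{assumption}

Assumption \ref{dgp} imposes no rate. Assumption \ref{ker} allows kernels of any order, but excludes the Gaussian kernel. Assumption \ref{band} covers all bandwidths of order $n^{-\gamma}$ with $0<\gamma<1/d$.

Since joint densities need not exist, the regressor may repeat its values. Let $\mathcal T_t=\{s\in\mathbb Z:W_s=W_t\}$. This set is almost surely finite, because the probability that $W_s=W_0$ for some $|s|\ge j$ is at most $2\beta_j$. Define
\[
\nu_t=\#\mathcal T_t,\qquad \Phi_t=\sum_{s\in\mathcal T_t}\varphi(Z_s),\qquad
\sigma_\psi^2(w)=f_W(w)\,\E[\Phi_0^2/\nu_0\mid W_0=w]\in[0,\infty].
\]
We say that $W_t$ has \emph{no ties} if $\nu_0=1$ almost surely. In that case $\sigma^2_\psi(w)=f_W(w)\E[\varphi(Z_0)^2\mid W_0=w]$, the variance function for independent data. If $\varphi\ge0$, ties can only increase $\sigma_\psi^2$. Indeed, $\Phi_0^2/\nu_0\ge\nu_0^{-1}\sum_{s\in\mathcal T_0}\varphi(Z_s)^2$, and by stationarity the right side has the same conditional mean given $W_0$ as $\varphi(Z_0)^2$. In particular, $\sigma_\psi^2\ge f_W$ for the density estimator $\varphi\equiv1$.

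\begin{theorem}\label{main}
Let Assumptions \ref{dgp}--\ref{band} hold and let $\mathcal O\subset\R^d$ be open and nonempty. Then, for every $c_0<\Vert K\Vert_2\esssup_{\mathcal O}\sigma_\psi$,
\[
\PP\left(\inf_{a_n\le h\le b_n}\sqrt{\frac{nh^d}{2\log h^{-d}}}\ \sup_{w\in\mathcal O}\big|\widehat T_{\psi,h}(w)-\overline T_{\psi,h}(w)\big|>c_0\right)\to1 .
\]
\end{theorem}

The constant cannot be increased, by (\ref{stute}). Because of the infimum, the bound applies to any random bandwidth that lies in $[a_n,b_n]$ with probability tending to one. The rate stated in Escanciano (2020) for a kernel of order $r$ is
\[
d_n=(na_n^d)^{-1/2}+b_n^r .
\]

\begin{corollary}\label{cor}
Let Assumptions \ref{dgp}--\ref{band} hold, let $\mathcal O$ be open with $\esssup_{\mathcal O}\sigma_\psi>0$, and let $na_n^db_n^{2r}=o(\log n)$. Then $d_n^{-1}\sup_{w\in\mathcal O}|\widehat T_{\psi,a_n}(w)-T_\psi(w)|\to\infty$ in probability.
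\end{corollary}

This includes the case in which $a_n$ and $b_n$ have order $n^{-1/(2r+d)}$, the choice that minimizes the order of $d_n$.

We turn to an infinite-dimensional class of regressors, namely the first-stage residuals used in control function models. Write $X_t=(X_{1t},X_{2t})\in\R^d\times[0,1]^{p-d}$ with $p>d$. Let $\mathcal G$ be the set of maps $g:[0,1]^{p-d}\to\R^d$ with coordinates in $C_1^\eta([0,1]^{p-d})$, and put
\[
W_g(x)=x_1-g(x_2),\qquad \psi_g=(\varphi,W_g),\qquad v_w=(p-d)/\eta .
\]
The $\varepsilon$-entropy of this class in the sup norm is $O(\varepsilon^{-v_w})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). It therefore meets the entropy condition of Escanciano (2020) when $v_w<1$.

\begin{assumption}\label{gen}
\emph{$X_t$ has a density $f_X$, $X_{1t}$ has no ties, and $\E|\varphi(Z_t)|<\infty$. There are $c_1,C_1>0$ and nonempty open sets $\mathcal O_1\subset\R^d$ and $\mathcal O_2\subset(0,1)^{p-d}$ such that, almost everywhere on $\mathcal O_1\times\mathcal O_2$,}
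\[
f_X(x)\,\E\big[\varphi(Z_t)^2\,1(|\varphi(Z_t)|\le C_1)\mid X_t=x\big]\ge c_1 .
\]
\end{assumption}

\begin{theorem}\label{class}
Let Assumptions \ref{dgp} and \ref{ker}--\ref{gen} hold, and let $na_n^{d+v_w}/\log n\to\infty$.

(i) For almost every $w_0\in\mathcal O_1$ there is $c_0>0$ such that
\[
\PP\left(\inf_{a_n\le h\le b_n}\sqrt{nh^{d+v_w}}\ \sup_{g\in\mathcal G}\big|\widehat T_{\psi_g,h}(w_0)-\overline T_{\psi_g,h}(w_0)\big|>c_0\right)\to1 .
\]

(ii) Suppose also that the $Z_t$ are independent, $\varphi$ is bounded, $f_X$ is bounded with compact support, and $v_w<2$. Then, for nonrandom $h=h_n\in[a_n,b_n]$,
\[
\sup_{g\in\mathcal G}\sup_{w\in\R^d}\big|\widehat T_{\psi_g,h}(w)-\E\widehat T_{\psi_g,h}(w)\big|=O_{\PP}\big((nh^{d+v_w})^{-1/2}\big).
\]
\end{theorem}

Part (ii) is a routine bracketing bound, included to show that part (i) has the right order. The next result shows that Theorem \ref{main} is false under strong mixing. Let $\widehat f_h(w)=(nh)^{-1}\sum_{t\le n}K((w-X_t)/h)$.

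\begin{theorem}\label{alpha}
For every bounded density $f$ on $\R$ there is a strictly stationary, strongly mixing process $\{X_t\}$ with marginal density $f$ such that, for every $K$ satisfying Assumption \ref{ker} with $d=1$ and every $\kappa\in(0,1/2)$,
\[
\PP\left(\sup_{n^{\kappa-1}\le h\le n^{-\kappa}}\sqrt{nh}\ \sup_{w\in\R}\big|\widehat f_h(w)-\E\widehat f_h(w)\big|\le e^{-(\log n)^{1/4}}\right)\to1 .
\]
\end{theorem}

We make no claim about the rate at which $\alpha_j\to0$ in this example. The construction balances the two halves of every dyadic interval, an idea also used in the online thinning of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019). The balancing is done by a binary version of the fractionally differenced noise of Hosking (1981). Strong mixing is obtained from maximal correlations outside a small event, in the spirit of Bradley (1990).

\section{Application to Conditional Expected Shortfall Estimators}

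Fix portfolio weights $a$, an index vector $b$ and a threshold function $c(\cdot)$. Put $W_t=b^\top X_t$,
\[
\varphi_2(Z_t)=1(-a^\top Y_t>c(X_t)),\qquad \varphi_1(Z_t)=-a^\top Y_t\,\varphi_2(Z_t),
\]
and $\psi_i=(\varphi_i,W)$. The conditional Expected Shortfall and the estimator studied in Escanciano (2020) are
\[
CES(w)=T_{\psi_1}(w)/T_{\psi_2}(w),\qquad \widehat{CES}_h(w)=\widehat T_{\psi_1,h}(w)/\widehat T_{\psi_2,h}(w),
\]
with any convention when a denominator vanishes. Let $s^2(w)$ be the variance of $a^\top Y_t$ given $-a^\top Y_t>c(X_t)$ and $W_t=w$.

\begin{assumption}\label{es}
\emph{(i) $\beta_j=O(j^{-1-\epsilon})$ for some $\epsilon>0$, and $\E|Y_t|^2<\infty$; (ii) $W_t$ has a density and no ties; (iii) on a nonempty open interval $\mathcal O$, the functions $CES$ and $T_{\psi_2}$ are continuous and $T_{\psi_2}>0$; (iv) $\int K=1$ and $na_n^2\to\infty$.}
\end{assumption}

The mixing rate and condition (iv) serve only to make the denominator uniformly consistent.

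\begin{theorem}\label{ES}
Let Assumptions \ref{dgp}, \ref{ker}, \ref{band} and \ref{es} hold with $d=1$. Then, for every $c_0<\Vert K\Vert_2\esssup_{\mathcal O}\,s/\sqrt{T_{\psi_2}}$,
\[
\PP\left(\inf_{a_n\le h\le b_n}\sqrt{\frac{nh}{2\log h^{-1}}}\ \sup_{w\in\mathcal O}\big|\widehat{CES}_h(w)-CES(w)\big|>c_0\right)\to1 .
\]
\end{theorem}

The logarithm is thus unavoidable even for a single portfolio, index and threshold, provided $s$ does not vanish almost everywhere on $\mathcal O$. The threshold $c\equiv-\infty$ gives the same conclusion for the Nadaraya--Watson estimator.

\section{Proofs}

Rescaling $K$ and $h$, we assume in the proofs of the lower bounds that $K$ vanishes outside $(-1/2,1/2)^d$. This changes neither the estimator nor $\Vert K\Vert_2^2/h^d$. We first prove three lemmas, then a proposition that counts large deviations among disjoint cells, and then the theorems.

Let $B_1,\dots,B_k$ be random elements with finitely many values and joint law $\PP$. A set of \emph{cuts} $\Pi\subset\{1,\dots,k-1\}$ divides them into consecutive pieces, the cut $i$ separating $B_i$ from $B_{i+1}$. Let $\QQ_\Pi$ be the law under which the pieces are independent and keep their own laws. Call $B_i$ \emph{free} if it forms a piece by itself. Call $\Pi$ \emph{$\varepsilon$-full} if it omits at most $\varepsilon k$ cuts. In that case all but at most $2\varepsilon k$ of the $B_i$ are free.

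\begin{lemma}\label{dec}
Suppose that the total variation distance between $\PP$ and $\QQ_{\{i\}}$ is at most $\beta$ for each $i$. Then, for $0<\varepsilon<1/2$ and every event $E$,
\[
\PP(E)\le\beta\varepsilon^{-2}+e^{k\Lambda(\varepsilon)}\max_{\Pi\ \varepsilon\text{-full}}\QQ_\Pi(E),
\]
where $\Lambda(\varepsilon)=-\varepsilon\log\varepsilon-(2-\varepsilon)\log(1-\varepsilon)$ tends to zero with $\varepsilon$.
\end{lemma}

\pf{Lemma \ref{dec}} Let $\mathsf p(x_{a:b})=\PP(B_a=x_a,\dots,B_b=x_b)$. Call the cut $i$ bad at $x$ if
\[
\mathsf p(x_{a:i})\,\mathsf p(x_{i+1:k})<(1-\varepsilon)\,\mathsf p(x_{a:k})\quad\text{for some }a\le i.
\]
Split the set $F_i$ of such $x$ according to the largest such $a$. The part belonging to $a$ is determined by $x_{a:k}$, so its $\QQ_{\{i\}}$-probability is at most $1-\varepsilon$ times its $\PP$-probability. Summing over $a$ gives $\varepsilon\PP(F_i)\le\PP(F_i)-\QQ_{\{i\}}(F_i)\le\beta$. By Markov's inequality, more than $\varepsilon k$ cuts are bad with probability at most $\beta\varepsilon^{-2}$.

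At any other $x$, the set $\Pi$ of good cuts is $\varepsilon$-full. Making these cuts from left to right gives $\mathsf p(x_{1:k})\le(1-\varepsilon)^{-k}\QQ_\Pi(\{x\})$. The number of $\varepsilon$-full sets is at most $\exp\{-k\varepsilon\log\varepsilon-k(1-\varepsilon)\log(1-\varepsilon)\}$. Sum over $x\in E$. \QED

\begin{lemma}\label{tail}
For each $\gamma\in(0,1)$ there are $x_0,\varepsilon_0>0$ with the following property. Let $\xi_1,\dots,\xi_k$ be independent real random variables, let $\theta>0$, and suppose that $\sum_i(1-|\E e^{\ii\theta\xi_i}|^2)\ge u$. Then, for $x_0\le x\le\varepsilon_0\sqrt u$ and all real $y$,
\[
\PP\Big(\Big|\sum_i\xi_i-y\Big|>(1-\gamma)x\sqrt u/\theta\Big)\ge e^{-x^2/2}.
\]
\end{lemma}

\pf{Lemma \ref{tail}} We may assume that $\theta=1$ and that each $\xi_i$ has median zero. Let $\bar\xi_i$ be $\xi_i$ clipped to $[-R,R]$, where $R=6/\gamma$. Since $\bar\xi_i$ has median zero, $(\E\bar\xi_i)^2\le\E\bar\xi_i^2/2$. Hence $\Var\bar\xi_i\ge R^2\PP(|\xi_i|>R)/2$. By the triangle inequality for standard deviations,
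\[
(1-|\E e^{\ii\xi_i}|^2)^{1/2}\le(\Var\bar\xi_i)^{1/2}+2\PP(|\xi_i|>R)^{1/2}\le(1+\gamma/2)(\Var\bar\xi_i)^{1/2}.
\]
So $s^2=\sum_i\Var\bar\xi_i$ satisfies $\sqrt u\le(1+\gamma/2)s$. Put $z=(1-\gamma/2)x$, so that $zs\ge(1-\gamma)x\sqrt u$.

Let $\bar S=\sum_i(\bar\xi_i-\E\bar\xi_i)$, a sum of independent centered terms bounded by $2R$. Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2) states that $\PP(\pm\bar S>zs)\ge\exp\{-(1+\gamma/2)z^2/2\}$ if $z$ is large enough and $zR/s$ is small enough, in terms of $\gamma$ only. For suitable $x_0$ and $\varepsilon_0$, both probabilities are thus at least $2e^{-x^2/2}$.

Let $y_0$ be a median of $S'=\sum_i\xi_i-\bar S$. Both $\bar S$ and $S'$ are nondecreasing in every $\xi_i$. By Harris's (1960) inequality, two increasing events of independent variables are nonnegatively correlated, and so are two decreasing events. Therefore $\{\bar S>zs,\,S'\ge y_0\}$ and $\{\bar S<-zs,\,S'\le y_0\}$ each have probability at least $e^{-x^2/2}$. Use the first event if $y\le y_0$ and the second otherwise. \QED

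Let $Q_\rho$ be the half-open cube with center $w_0$ and side $\rho$. For $\lambda>0$ put $L=\lfloor\lambda\rho^{-d}\rfloor$. Let $\mathcal I_t$ be the event that $\{1\le s\le L:W_s\in Q_\rho\}=\mathcal T_t$.

\begin{lemma}\label{iso}
Let Assumptions \ref{dgp} and \ref{dens} hold. For almost every $w_0$ we have $\rho^{-d}\PP(W_0\in Q_\rho)\to f_W(w_0)<\infty$ as $\rho\to0$ and, for every $\lambda>0$,
\[
\limsup_{\rho\to0}\frac1{L\rho^d}\sum_{t=1}^L\PP(W_t\in Q_\rho,\ \mathcal I_t^c)\le2\lambda f_W(w_0)^2 .
\]
\end{lemma}

\pf{Lemma \ref{iso}} We localize the mixing coefficients, as in Viennet (1997). Let $\beta_q^\pm(w)$ be the total variation distance between the conditional law of $(Z_{\pm s})_{s\ge q}$ given $W_0=w$ and its unconditional law. It decreases in $q$ and $\E\beta_q^\pm(W_0)\le\beta_q$, so $f_W\beta_q^\pm\to0$ almost everywhere. Let $\pi_{q,i}(w)$ be the conditional probability, given $W_0=w$, that $0<|W_s-W_0|\le1/i$ for some $|s|<q$. Then $f_W\pi_{q,i}\to0$ almost everywhere as $i\to\infty$. Let $w_0$ be a Lebesgue point of $f_W$ and of all the functions $f_W\beta_q^\pm$ and $f_W\pi_{q,i}$, at which these limits hold.

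Fix $q$ and $i$, and let $q\le t\le L-q$. Suppose that $W_t\in Q_\rho$ and $\mathcal I_t$ fails. One possibility is that $W_s\in Q_\rho\setminus\{W_t\}$ for some $|s-t|<q$. Otherwise there is $s$ with $|s-t|\ge q$ such that either $W_s=W_t$, or $1\le s\le L$ and $W_s\in Q_\rho$. The law of $W_s$ has no atoms, so for small $\rho$,
\[
\PP(W_t\in Q_\rho,\ \mathcal I_t^c)\le\int_{Q_\rho}f_W\,(\pi_{q,i}+\beta_q^++\beta_q^-)+2L\,\PP(W_0\in Q_\rho)^2 .
\]
The other values of $t$, at most $2q$ in number, are negligible because $L\to\infty$. Let $\rho\to0$, then $i\to\infty$, and then $q\to\infty$. \QED

Call the points $w_0$ of Lemma \ref{iso} \emph{regular}. A \emph{cell array} at a regular point assigns to each small $h$ a side $\rho$, disjoint measurable sets $D_1,\dots,D_M\subset\{z:W(x)\in Q_\rho\}$ called cells, and real measurable functions $F_A$ vanishing outside $D_A$, for $1\le A\le M$. With $\mu=\rho^d/M$, we require the following.
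\begin{itemize}
\item[(C1)] $\rho^d\log^3(1/h)=O(1)$, and $M\ge h^{-c}$ for some $c>0$.
\item[(C2)] All $|F_A|$ are bounded by one function $\bar F$, not depending on $h$, with $\E\bar F(Z_0)<\infty$. Almost surely, $Z_t\in D_A$ implies $Z_s\in D_A$ for all $s\in\mathcal T_t$.
\item[(C3)] There are constants $\theta_0,v>0$ such that, for all small $h$, at least $M/2$ cells satisfy
\[
\E\Big[\nu_0^{-1}\Big|\exp\Big(\ii\theta_0\sum_{s\in\mathcal T_0}F_A(Z_s)\Big)-1\Big|^2\Big]\ge v\theta_0^2\mu .
\]
\end{itemize}

\begin{proposition}\label{count}
Let Assumptions \ref{dgp} and \ref{dens} hold. Fix a cell array, $\kappa>0$ and $\gamma\in(0,1)$. There are $x_0,c_*>0$ with the following property. Let $\mathbb H_n\subset(0,n^{-\kappa}]$ have at most $n^4$ points, with $\min_{h\in\mathbb H_n}n\mu/\log n\to\infty$. For each $n$ and $h\in\mathbb H_n$, let $y_1,\dots,y_M$ and $x\in[x_0,\sqrt{2(1-\gamma)\log M}]$ be nonrandom. Then, with probability tending to one, for all $h\in\mathbb H_n$,
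\[
\#\Big\{A:\Big|\sum_{t=1}^nF_A(Z_t)-y_A\Big|>(1-\gamma)x\sqrt{vn\mu}\Big\}\ge c_*Me^{-x^2/2}.
\]
\end{proposition}

Until the end of the proof of this proposition, $h=h_n\in\mathbb H_n$ is an arbitrary sequence. The constants that we choose do not depend on it, so bounds obtained for all large $n$ hold uniformly over $\mathbb H_n$. Put $j=\lceil\log n\rceil$. By (C1) and $n\mu\to\infty$,
\begin{equation}
n^c\le M\le n\ \text{ for large }n,\qquad \rho^dj\log n\to0. \label{sizes}
\end{equation}
Let $\xi_{t,A}$ be $F_A(Z_t)$ rounded toward zero to a multiple of $n^{-2}$ if $|F_A(Z_t)|\le n^3$, and zero otherwise. For each $t$, at most one $\xi_{t,A}$ is nonzero. For a set of times $I$ define
\[
S_{I,A}=\sum_{t\in I}\xi_{t,A},\qquad
U_{I,A}(\theta)=1-\Big|\E\big[e^{\ii\theta S_{I,A}}\ \big|\ \xi_{t,A'}:t\in I,\ A'<A\big]\Big|^2 .
\]
Thus $U_{I,A}(\theta)$ is the variance of $e^{\ii\theta S_{I,A}}$ given the earlier cells. We write $m$ in place of $I=\{1,\dots,m\}$. The next three lemmas bound this variance from below on longer and longer blocks.

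\begin{lemma}\label{base}
For each $\gamma\in(0,1)$ there is $\lambda>0$ such that, with $L=\lfloor\lambda\rho^{-d}\rfloor$ and $n$ large, at least $M/4$ cells satisfy
$\PP\big(U_{L,A}(\theta_0)\ge(1-\gamma)v\theta_0^2L\mu\big)\ge1-\gamma$.
\end{lemma}

\pf{Lemma \ref{base}} Let $\zeta=e^{\ii\theta_0S_{L,A}}$. Let $E_A$ be the event that $\xi_{t,A'}=0$ for all $1\le t\le L$ and $A'<A$. It is an atom of the conditioning $\sigma$-field. Let $E_*\subset E_A$ be the event that none of $W_1,\dots,W_L$ lies in $Q_\rho$. Then $\PP(E_*)\ge1-\lambda f_W(w_0)-o(1)$, and $\zeta=1$ on $E_*$. By the Cauchy--Schwarz inequality, $|\E[\zeta-1\mid E_A]|^2\le\PP(E_*^c\mid E_A)\E[|\zeta-1|^2\mid E_A]$. Hence, on $E_A$,
\[
U_{L,A}(\theta_0)\ge\PP(E_*)\,\E[|\zeta-1|^2;E_A].
\]

We have $\sum_{t=1}^L\nu_t^{-1}1(\mathcal I_t)\le1$. On $\mathcal I_t\cap\{Z_t\in D_A\}$, the event $E_A$ holds by (C2), and $\sum_{s=1}^LF_A(Z_s)=\sum_{s\in\mathcal T_t}F_A(Z_s)$. Replacing $S_{L,A}$ by the unrounded sum changes $|\zeta-1|^2$ by $O(Ln^{-2})=o(L\mu)$ in mean. So every cell in (C3) satisfies
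\[
\E[|\zeta-1|^2;E_A]\ge v\theta_0^2L\mu-4\sum_{t=1}^L\PP(Z_t\in D_A,\ \mathcal I_t^c)-o(L\mu).
\]
By Lemma \ref{iso}, the middle terms sum over $A$ to at most $(8\lambda f_W(w_0)^2+o(1))LM\mu$. If $\lambda$ is small, the middle term exceeds $\gamma v\theta_0^2L\mu/3$ for at most $M/4$ cells, and $\PP(E_*)\ge1-\gamma/3$. \QED

\begin{lemma}\label{step}
Let $k\to\infty$, $k=O(M)$ and $k(m+j)\le m'\le n$, where $m$, $m'$ and $\theta$ may depend on $n$. Let $u>0$ be fixed, and suppose that $\E\min\{1,kU_{m,A}(\theta)\}\ge u$ for all $A$ in a set of cells $\mathcal A$. Then, for each fixed $u'<1-e^{-u}$, all but $o(M)$ cells of $\mathcal A$ satisfy $\E U_{m',A}(\theta)\ge u'$.
\end{lemma}

\pf{Lemma \ref{step}} Suppose that, along a subsequence, the conclusion fails on a set $\mathcal B\subset\mathcal A$ with $\#\mathcal B\ge cM$. Let $\zeta_A=e^{\ii\theta S_{m',A}}$, and let $\bar\zeta_A$ be its conditional mean given $\xi_{t,A'}$, $1\le t\le m'$, $A'<A$. Regard $\bar\zeta_A$ as a function of these values, equal to zero at values of probability zero. Then
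\begin{equation}
\Sigma=\sum_{A\in\mathcal B}|\zeta_A-\bar\zeta_A|^2\quad\text{satisfies}\quad\E\Sigma<u'\,\#\mathcal B. \label{contra}
\end{equation}

Divide $\{1,\dots,m'\}$ into blocks $I_1,\dots,I_k$ of length $m$, each followed by a gap of $j$ times, and a last block $I_{k+1}$, possibly empty. Lemma \ref{dec} applies to the $\xi$-values in these $k+1$ blocks, with $\beta=\beta_j$. Put
\[
V_A=\frac1k\sum_{i=1}^k\min\{1,kU_{I_i,A}(\theta)\}.
\]
For $A\in\mathcal B$ we have $\E V_A\ge u$ and $\Var V_A\le k^{-1}+\beta_j\to0$.

The expected number of nonzero $\xi$-values in the gaps is at most $Ckj\rho^d$, which is $o(M/\log n)$ by (\ref{sizes}). A nonzero value is specified by its time, its cell and its size, in at most $3n^7$ ways. Hence there is a nonrandom set of $e^{o(M)}$ configurations that contains the configuration of the gaps with probability tending to one.

Fix a configuration $\mathbf z$ in this set, and let $\Sigma(\mathbf z)$ be $\Sigma$ with the gap values replaced by $\mathbf z$. It is a function of the blocks only. Let $\mathcal H_A$ be generated by the block values in the cells $A'<A$. Fix $\delta>0$, let $\varepsilon\le\delta/4$, and let $\Pi$ be $\varepsilon$-full. Under $\QQ_\Pi$ and given $\mathcal H_A$, the pieces are independent, each free block has its original conditional law, and $\bar\zeta_A$ is constant. At most $4\varepsilon k$ blocks are not free. Therefore
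\[
\E_{\QQ_\Pi}\big[|\zeta_A-\bar\zeta_A|^2\mid\mathcal H_A\big]\ge1-\prod_{i\le k,\ I_i\text{ free}}\big(1-U_{I_i,A}(\theta)\big)\ge1-e^{-V_A}-\delta .
\]
The $A$th term of $\Sigma(\mathbf z)$ lies in $[0,4]$ and is $\mathcal H_{A+1}$-measurable. The Azuma--Hoeffding inequality gives
\[
\QQ_\Pi\Big(\Sigma(\mathbf z)\le\sum_{A\in\mathcal B}(1-e^{-V_A}-2\delta)\Big)\le e^{-\delta^2\#\mathcal B/8}.
\]
For large $n$, the union of these events over $\mathbf z$ has $\QQ_\Pi$-probability at most $e^{-c\delta^2M/9}$. Since $k=O(M)$, we can fix $\varepsilon$ so small that $(k+1)\Lambda(\varepsilon)\le c\delta^2M/18$. By Lemma \ref{dec}, the union has $\PP$-probability tending to zero.

Thus $\Sigma\ge\sum_{A\in\mathcal B}(1-e^{-V_A}-2\delta)$ with probability tending to one. Taking expectations gives $\E\Sigma\ge(1-e^{-u}-2\delta-o(1))\#\mathcal B$. For small $\delta$ this contradicts (\ref{contra}). \QED

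\begin{lemma}\label{iter}
For each $\gamma\in(0,1)$ there is $\tau>0$ with the following property. If $m\le n$ and $m\mu\to\infty$, there is $\theta=\theta_n>0$ with $\theta^2m\mu\to\tau$ such that, for large $n$, at least $M/5$ cells satisfy $\E U_{m,A}(\theta)\ge(1-\gamma)v\tau$.
\end{lemma}

\pf{Lemma \ref{iter}} By (\ref{sizes}) there is a fixed integer $J$ with $n^{1/J}\le M$ for large $n$. The map $u\mapsto1-e^{-u}$ has derivative one at zero. So we can choose $\tau\in(0,1/v)$ such that its $(J+1)$-fold iterate at $u_0=(1-\gamma/2)v\tau$ exceeds $(1-\gamma)v\tau$.

Take $L$ from Lemma \ref{base}, with $\gamma/5$ in place of $\gamma$. Put $k_0=\lfloor\tau/(\theta_0^2L\mu)\rfloor$ and $m_0=k_0(L+j)$. Then $k_0$ has the order of $M$. Also $j=o(L)$ by (\ref{sizes}), so $\theta_0^2m_0\mu\to\tau$. For large $n$, at least $M/4$ cells satisfy $\E\min\{1,k_0U_{L,A}(\theta_0)\}\ge u_0$. Apply Lemma \ref{step} with $k=k_0$ to pass from length $L$ to length $m_0$.

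Next put $N=\lfloor(m/(m_0+Jj))^{1/(2J)}\rfloor$. Then $N\to\infty$, $N^2\le M$ and $N^{2J}m_0/m\to1$. Let $m_i=N^2(m_{i-1}+j)$ for $0<i<J$, and $m_J=m$. Note that $N^2(m_{J-1}+j)\le m$. The variance $U_{I,A}(\theta)$ is the conditional mean of $1-\cos\theta(S-S')$, where $S$ and $S'$ are conditionally independent copies of $S_{I,A}$. Since $1-\cos Ny\le N^2(1-\cos y)$,
\[
\min\{1,N^2U_{I,A}(\theta/N)\}\ge U_{I,A}(\theta).
\]
For $i=1,\dots,J$ we may therefore apply Lemma \ref{step} with $k=N^2$ to pass from length $m_{i-1}$ and frequency $\theta_0N^{1-i}$ to length $m_i$ and frequency $\theta_0N^{-i}$. Each of the $J+1$ applications loses $o(M)$ cells and replaces the current bound $u$ by any number below $1-e^{-u}$. The lemma follows with $\theta=\theta_0N^{-J}$. \QED

\pf{Proposition \ref{count}} Choose $k=k_n\le\log^2n$, the same for all $h$, with $k/\log n\to\infty$ and $k=o(\min_{\mathbb H_n}n\mu)$. Take blocks $I_1,\dots,I_k$ of length $m=\lfloor n/k\rfloor-j$, separated by gaps of $j$ times. Then $m\mu\to\infty$ and $km/n\to1$. Put $\gamma'=\gamma/10$. With $\gamma'$ in place of $\gamma$, take $x_0$ from Lemma \ref{tail}, and take $\tau$, $\theta$ and a set $\mathcal A$ of at least $M/5$ cells from Lemma \ref{iter}. Let $c_*=\gamma'v\tau/40$.

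Let $\varepsilon\le\gamma'/2$, let $\Pi$ be $\varepsilon$-full, and work under $\QQ_\Pi$. There are at least $(1-\gamma')k$ free blocks. For these blocks, the averages of $U_{I_i,A}(\theta)$ over $A\in\mathcal A$ are independent, lie in $[0,1]$, and have means at least $(1-\gamma')v\tau$. By Hoeffding's inequality their sum is at least $(1-3\gamma')v\tau k$, except with probability $e^{-c_2k}$, where $c_2=2(\gamma'v\tau)^2$. When this holds, at least $\gamma'v\tau\,\#\mathcal A\ge8c_*M$ cells satisfy
\begin{equation}
\sum_{I_i\text{ free}}U_{I_i,A}(\theta)\ge u:=(1-4\gamma')v\tau k, \label{rich}
\end{equation}
because the left side never exceeds $k$.

Let $\mathcal H_A$ be generated by the block values in the cells $A'<A$. Let $R_A$ be the indicator that
\[
\Big|\sum_{i=1}^kS_{I_i,A}-y_A\Big|>(1-\gamma)x\sqrt{vn\mu}+1,
\]
and let $p_A=\E_{\QQ_\Pi}[R_A\mid\mathcal H_A]$. The event (\ref{rich}) belongs to $\mathcal H_A$, and given $\mathcal H_A$ the sums over the pieces are independent. Moreover, $x^2\le2\log n=o(u)$ and $u/\theta^2\sim(1-4\gamma')vn\mu$. By Lemma \ref{tail}, for large $n$, $p_A\ge e^{-x^2/2}$ whenever (\ref{rich}) holds.

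Since $\E_{\QQ_\Pi}[e^{-R_A}\mid\mathcal H_A]\le e^{-p_A/2}$, the variable $\exp\sum_A(p_A/2-R_A)$ has mean at most one. Also $Me^{-x^2/2}\ge M^\gamma$. Hence, for large $n$,
\[
\QQ_\Pi\Big(\sum_AR_A\le2c_*Me^{-x^2/2}\Big)\le e^{-c_2k}+e^{-2c_*M^\gamma}\le2e^{-c_2k}.
\]
The union of these events over $h\in\mathbb H_n$ has $\QQ_\Pi$-probability at most $2n^4e^{-c_2k}$. Apply Lemma \ref{dec}, letting $B_i$ collect the $\xi$-values in $I_i$ for all $h\in\mathbb H_n$, with $\varepsilon$ so small that $\Lambda(\varepsilon)\le c_2/2$. Since $k/\log n\to\infty$ and $\beta_j\to0$, the union has $\PP$-probability tending to zero.

It remains to restore the omitted terms. The times outside the blocks affect at most $k(j+1)=o(M^\gamma)$ cells. With probability tending to one, $\max_{t\le n}\bar F(Z_t)\le n^3$, and then rounding changes each sum by at most $1/n$. \QED

We pass from a grid to all bandwidths as follows. Let $\mathbb H_n$ be a grid of $[a_n,b_n]$ with mesh at most $n^{-4}$ and at most $n^4$ points. On $[a_n,b_n]$, the map $h\mapsto h^{-d}K(y/h)$ has Lipschitz constant at most $Ca_n^{-d-1}\le Cn^2$, uniformly in $y$. Also $n^{-1}\sum_t|\varphi(Z_t)|=O_{\PP}(1)$. Moving $h$ to the nearest grid point therefore changes $\widehat T_{\psi,h}(w)-\overline T_{\psi,h}(w)$ by $O_{\PP}(n^{-2})$, uniformly in $h$, $w$ and $W$. It changes the normalizations by a factor $1+o(1)$. So it suffices to prove the lower bounds for $h\in\mathbb H_n$.

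\pf{Theorem \ref{main}} We prove a slightly more general statement, needed for Theorem \ref{ES}. Let $\varphi$ take values in $\R^2$ and let $\ell:\mathcal O\to\R^2$ be continuous. We show that the theorem holds for $\ell(w)^\top(\widehat T_{\psi,h}(w)-\overline T_{\psi,h}(w))$, with $\sigma_\psi^2$ replaced by
\[
\sigma^2(w)=f_W(w)\,\E[(\ell(w)^\top\Phi_0)^2/\nu_0\mid W_0=w].
\]
For $|y|\le1$ put $G(w,y)=f_W(w)\E[\nu_0^{-1}|e^{\ii y^\top\Phi_0}-1|^2\mid W_0=w]$. The map $w\mapsto G(w,\cdot)$ takes values in the separable Banach space of continuous functions on the unit disc, and its norm is at most $4f_W(w)$. By the Lebesgue differentiation theorem for Bochner integrals, almost every $w_0$ satisfies
\begin{equation}
\int_{Q_\rho}\Vert G(w,\cdot)-G(w_0,\cdot)\Vert_\infty\,dw=o(\rho^d). \label{leb}
\end{equation}
We may assume $c_0\ge0$. Choose a regular $w_0\in\mathcal O$ satisfying (\ref{leb}), and $v$ with $c_0^2<v<\Vert K\Vert_2^2\sigma^2(w_0)$. By Fatou's lemma there is $\theta_0>0$ with $\theta_0|\ell(w_0)|\Vert K\Vert_\infty<1$ and
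\[
\Gamma:=\int G\big(w_0,\theta_0\ell(w_0)K(u)\big)\,du>v\theta_0^2 .
\]

Put $\rho=h\lfloor h^{-1}\log^{-3}(1/h)\rfloor$, and divide $Q_\rho$ into $M=(\rho/h)^d$ cubes of side $h$ with centers $w_A$. Then $\mu=h^d$ and $\log M\sim\log h^{-d}$. Let $D_A$ be the set where $W$ lies in the $A$th cube, and let
\[
F_A(z)=\ell(w_A)^\top\varphi(z)\,K\big((w_A-W(x))/h\big).
\]
Conditions (C1) and (C2) hold. The expectation in (C3) is the integral over the $A$th cube of $G(w,\theta_0\ell(w_A)K((w_A-w)/h))$. By (\ref{leb}) and the continuity of $\ell$ and $G(w_0,\cdot)$, the absolute differences between these integrals and $h^d\Gamma$ sum to $o(Mh^d)$. So (C3) holds.

Apply Proposition \ref{count} with $x=\sqrt{2(1-\gamma)\log M}$ and $y_A=nh^d\ell(w_A)^\top\overline T_{\psi,h}(w_A)$. With probability tending to one, for every $h\in\mathbb H_n$ the error at some $w_A$ exceeds
\[
(1-\gamma)^{3/2}\sqrt{2v\log M/(nh^d)} .
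\]
Choose $\gamma$ with $(1-\gamma)^3v>c_0^2$. \QED

\pf{Corollary \ref{cor}} We have $\log a_n^{-d}\ge\kappa\log n$ and $d_n=o(\sqrt{\log n/(na_n^d)})$. Apply Theorem \ref{main} with some $c_0>0$. \QED

\pf{Theorem \ref{class}} (i) Take $W(x)=x_1$ and a regular point $w_0\in\mathcal O_1$. For small $h$, the set $\mathcal O_2$ contains $M=\lfloor ch^{-v_w}\rfloor$ disjoint cubes of side $h^{1/\eta}$, with centers $x_A$. Let $\omega:\R^{p-d}\to\R^d$ be infinitely differentiable, not identically zero, and compactly supported in $(-1/2,1/2)^{p-d}$. Put $\omega_A(x_2)=\omega((x_2-x_A)/h^{1/\eta})$. After multiplying $\omega$ by a small constant, $|\omega|\le1$ and all the maps
\[
g_e=h\sum_Ae_A\omega_A,\qquad e\in\{0,1\}^M,
\]
belong to $\mathcal G$. Let $\rho=3h$, and let $D_A$ be the set where $x_1\in Q_\rho$ and $x_2$ lies in the $A$th cube. Define
\[
F_A(z)=\varphi(z)\Big[K\Big(\frac{w_0-x_1}h+\omega_A(x_2)\Big)-K\Big(\frac{w_0-x_1}h\Big)\Big].
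\]
Then $\mu$ has the order of $h^{d+v_w}$, and (C1) and (C2) hold. Take $\theta_0=1/(2C_1\Vert K\Vert_\infty)$ and use $|e^{\ii y}-1|^2\ge y^2/2$ for $|y|\le1$. By Assumption \ref{gen}, the expectation in (C3) is at least
\[
\tfrac12c_1\theta_0^2h^{d+v_w}\iint[K(u+\omega(y))-K(u)]^2\,du\,dy .
\]
The integral is positive, because a nonzero function with compact support has no nonzero period. So (C3) holds for some $v>0$.

Let $S_A=\sum_{t\le n}F_A(Z_t)$. Proposition \ref{count}, with $\gamma=1/2$ and $x=x_0$, gives a constant $c_3>0$ such that, for any nonrandom $y_A$, with probability tending to one,
\begin{equation}
\sum_A|S_A-y_A|>8t_h\quad\text{for all }h\in\mathbb H_n,\qquad t_h:=c_3M\sqrt{n\mu}. \label{l1}
\end{equation}
Now $nh^d\widehat T_{\psi_{g_e},h}(w_0)=S_0+\sum_Ae_AS_A$, where $S_0$ does not depend on $e$. Let $\mathcal V_h$ be the nonrandom set of $y\in\R^M$ for which some real $y_0$ satisfies
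\[
\Big|y_0+\sum_Ae_Ay_A-nh^d\overline T_{\psi_{g_e},h}(w_0)\Big|\le t_h\quad\text{for all }e .
\]
Any two members $y,y'$ satisfy $|\sum_Ae_A(y_A-y'_A)|\le4t_h$ for all $e$, and hence $\sum_A|y_A-y_A'|\le8t_h$. Use (\ref{l1}) with $y\in\mathcal V_h$ whenever this set is nonempty. It follows that, with probability tending to one, $(S_A)_{A\le M}\notin\mathcal V_h$ for all $h\in\mathbb H_n$. The error at some $g_e$ then exceeds $t_h/(nh^d)$, which has the order of $(nh^{d+v_w})^{-1/2}$.

(ii) The functions $\varphi K((w-W_g)/h)$ are uniformly bounded and have $L_2(\PP)$ norms less than $\delta=Ch^{d/2}$. Only $w$ in a bounded set matters. Let $\varepsilon\le1$. If $|w-w'|+\Vert g-g'\Vert_\infty\le\varepsilon h$, the two corresponding functions differ by at most $C\varepsilon1(|w'-W_{g'}|\le Ch)$. So $\exp\{C(\varepsilon h)^{-v_w}\}$ brackets of size $C\varepsilon h^{d/2}$ cover the class. Since $v_w<2$, the bracketing integral up to $\delta$ is $\mathcal J\le Ch^{(d-v_w)/2}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical process of such a class by $C\mathcal J(1+\mathcal J\delta^{-2}n^{-1/2})$, which is $O(h^{(d-v_w)/2})$. Divide by $\sqrt nh^d$. \QED

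For Theorem \ref{alpha} we need sequences of signs whose partial sums are small, although the past is almost uncorrelated with every function of the future. In the next two proofs the notation for cell arrays is no longer in force. Put $\epsilon_n=\exp\{-2(\log n)^{1/4}\}$.

\begin{lemma}\label{signs}
For each integer $l\ge0$ there is a strictly stationary, absolutely regular sequence $(\varepsilon_s)_{s\in\mathbb Z}$ with $\PP(\varepsilon_s=\pm1)=1/2$, such that the following hold.

(i) For large $l$ there is an event of probability at least $1-4^{-l}$, conditionally on which the maximal correlation of $(\varepsilon_s)_{s\le0}$ and $(\varepsilon_s)_{s\ge1}$ is at most $\varrho_l$, where $\varrho_l\to0$.

(ii) There are $\omega_n\ge1$ with $\omega_n=n^{o(1)}$ such that, for each $\kappa>0$, all large $n$ and each $l\le\log_2n$, with probability at least $1-n^{-2}$,
\[
|\varepsilon_1+\dots+\varepsilon_s|\le\lambda_l\sqrt s+\omega_n\quad\text{for all }s\le n .
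\]
Here $\lambda_l=\epsilon_n$ if $l\ge(\kappa/2)\log_2n$, and $\lambda_l=\omega_n$ otherwise.
\end{lemma}

\pf{Lemma \ref{signs}} Put $\delta=(l+11)^{-3/5}\le1/4$ and $N=\lceil\exp\{(l+11)^{9/10}\}\rceil$. Let $\pi_i$, $\vartheta_i$ and $c_i$, $i\ge0$, be the Taylor coefficients of $(1-z)^{-\delta}$, $(1-z)^\delta$ and $(1-z)^{\delta-1}$. All three equal one at $i=0$. For $i\ge1$,
\begin{equation}
c_i=\prod_{q=1}^i\Big(1-\frac\delta q\Big)\le(i+1)^{-\delta},\qquad\vartheta_i=-\frac{\delta c_{i-1}}i,\qquad i\pi_i=\delta\prod_{q=1}^{i-1}\Big(1+\frac\delta q\Big)\le2\delta i^\delta. \label{coef}
\end{equation}
Fix an odd function $\chi:\R\to[-1/2,1/2]$ with two bounded derivatives and $\chi(u)=u$ for $|u|\le1/4$.

\emph{Construction.} The state is a finite word of signs $x=(x_1,\dots,x_s)$, possibly empty. Put $\phi(x)=-\sum_{i=1}^s\pi_ix_{s+1-i}$. In state $x$, emit the sign $y$ with probability $(1+y\chi(\phi(x)))/2$. Then, independently, reset the state to the empty word with probability $1/N$, and otherwise append $y$ to it. The pairs (state, sign) form an irreducible, aperiodic, positive recurrent Markov chain on a countable set. Its stationary version is absolutely regular (Bradley, 2005, Theorem 3.2). The law is invariant under a change of all signs, so the emitted signs $\varepsilon_s$ are fair.

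Consider signs $x_1,x_2,\dots$ generated from the empty word without resets. The variables $e_t=x_t-\chi(\phi(x_1,\dots,x_{t-1}))$ are martingale differences bounded by $3/2$. Call $(x_1,\dots,x_s)$ \emph{linear} if $|\sum_{i=1}^{t-1}\vartheta_ie_{t-i}|\le1/4$ for all $t\le s$. By (\ref{coef}) and Azuma's inequality,
\begin{equation}
\PP\big((x_1,\dots,x_s)\text{ is not linear}\big)\le2se^{-c/\delta^2}. \label{lin}
\end{equation}
For a linear word and $t\le s$,
\begin{equation}
x_t=\sum_{i=0}^{t-1}\vartheta_ie_{t-i},\qquad x_1+\dots+x_t=\sum_{i=0}^{t-1}c_ie_{t-i}. \label{ma}
\end{equation}
Indeed, suppose the first identity holds before time $t$. Since $\pi$ and $\vartheta$ are inverse under convolution, $\phi(x_1,\dots,x_{t-1})=\sum_{i=1}^{t-1}\vartheta_ie_{t-i}$, and $\chi$ leaves this number unchanged. This gives the first identity at time $t$. The second follows by summation.

\emph{Part (i).} Let $x$ be the state from which $\varepsilon_1$ is emitted. Its length $s$ is geometric, and given $s$ it is generated as above. Let $\Omega$ be the event that $s\le N^2$ and $x$ is linear. This event is invariant under $x\mapsto-x$. By (\ref{lin}), $\PP(\Omega^c)\le e^{-N}+2N^2e^{-c/\delta^2}\le4^{-l}$ for large $l$.

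Until the next reset, the word $x$ contributes $-\Delta_r$ to the argument of $\chi$ at the $r$th future step, where $\Delta_r=\sum_{i=0}^{s-1}\pi_{r+i}x_{s-i}$. For $r\ge1$ and $i\ge0$,
\[
\sum_{q=0}^i\pi_{r+q}\vartheta_{i-q}=\frac{r\pi_rc_i}{r+i}.
\]
This is clear for $i=0$. It follows for all $i$ by induction, separating the term $q=0$ and using $(r+1)\pi_{r+1}=(r+\delta)\pi_r$ and (\ref{coef}). Hence, on $\Omega$, the sequence $\Delta=(\Delta_r)_{r\ge1}$ equals $\sum_{i<s}e_{s-i}v_i$, where $v_i=(r\pi_rc_i/(r+i))_{r\ge1}$. By (\ref{coef}), the norms in $\ell_2$ satisfy
\[
\Vert v_i\Vert^2\le4\delta^2(i+1)^{-2\delta}\sum_{r\ge1}(r+i)^{2\delta-2}\le\frac{C\delta^2}{i+1}.
\]
A martingale in a Hilbert space that starts at zero and has increments bounded by numbers $b_i$ has norm at least $u$ with probability at most $2\exp\{-u^2/(2\sum b_i^2)\}$ (Pinelis, 1994, Theorem 3.5). Here $\sum b_i^2\le C\delta^2\log N\to0$ as $l\to\infty$. Consequently, for every fixed $C$,
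\begin{equation}
\E[\exp(C\Vert\Delta\Vert^2)\mid\Omega]\to1. \label{expm}
\end{equation}

Let $P_x$ be the law of the future signs $y_r$ and resets from state $x$, and let $P_0$ be that law from the empty word. If the first reset follows the $R$th sign, then
\[
\mathcal L_x:=\frac{dP_x}{dP_0}=\prod_{r=1}^R\frac{1+y_r\chi(\phi_r-\Delta_r)}{1+y_r\chi(\phi_r)},\qquad\phi_r=\phi(y_1,\dots,y_{r-1}).
\]
Under $P_0$, given $R$ and the earlier signs, the $r$th factor has second moment at most $1+C\Delta_r^2$. Hence $\int\mathcal L_x^2\,dP_0\le\exp(C\Vert\Delta\Vert^2)$. Since $\log(1\pm\chi)$ has a bounded second derivative, we also have $\log\mathcal L_x+\log\mathcal L_{-x}\ge-C\Vert\Delta\Vert^2$. Let $\bar P=\E[P_x\mid\Omega]$ be the law of the future given $\Omega$. Symmetry, Jensen's inequality and (\ref{expm}) give $d\bar P/dP_0\ge1/2$ for large $l$. If $\int g^2\,d\bar P\le1$, the Cauchy--Schwarz inequality therefore gives
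\[
\Var\Big(\int g\,dP_x\ \Big|\ \Omega\Big)\le\E\Big[\Big(\int g(\mathcal L_x-1)\,dP_0\Big)^2\ \Big|\ \Omega\Big]\le2\,\E[\exp(C\Vert\Delta\Vert^2)-1\mid\Omega]=:\varrho_l^2 .
\]
The past and the future are independent given $x$, so this proves (i).

\emph{Part (ii).} The resets divide $\varepsilon_1,\varepsilon_2,\dots$ into an initial run and further runs. The sums $\Sigma_1,\Sigma_2,\dots$ of the further runs are independent and symmetric. Put $T=N\log^2n$, which is $n^{o(1)}$ uniformly in $l\le\log_2n$. The following three statements hold, except with probability smaller than every power of $1/n$. The first $n+1$ runs have length at most $T$. For all $s\le n$, there are at most $2s/N+\log^2n$ resets in the first $s$ steps, by Chernoff's bound. For all $q\le n$, $|\Sigma_1+\dots+\Sigma_q|\le\sqrt q\,\Sigma^*\log n$, where $\Sigma^*=\max_{i\le n}|\Sigma_i|$, by Hoeffding's inequality given the $|\Sigma_i|$. Together they give
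\[
|\varepsilon_1+\dots+\varepsilon_s|\le(\sqrt{2s/N}+\log n)\,\Sigma^*\log n+2T .
\]
Since $\Sigma^*\le T$, this proves the bound with $\lambda_l=\omega_n$.

If $l\ge(\kappa/2)\log_2n$, then $\delta^{-2}\ge c(\log n)^{6/5}$. Also $\sum_{i<T}c_i^2\le CT^{1-2\delta}$. By (\ref{lin}), (\ref{ma}) and Azuma's inequality, $\Sigma^*\le T^{1/2-\delta}\log n\le N^{1/2-\delta}\log^2n$, again except with probability smaller than every power of $1/n$. The coefficient of $\sqrt s$ is then at most $\sqrt2N^{-\delta}\log^3n$. Since $N^{-\delta}\le\exp\{-c(\log n)^{3/10}\}$, this is at most $\epsilon_n$ for large $n$. \QED

\pf{Theorem \ref{alpha}} Attach to each dyadic interval $I\subset[0,1)$ of length $2^{-l}$ an independent copy $(\varepsilon_s^I)$ of the $l$th sequence in Lemma \ref{signs}. We define sequences $C^l=(C_t^l)_{t\in\mathbb Z}$ of dyadic intervals of length $2^{-l}$, starting from $C_t^0=[0,1)$. Given $C^l$, number the times with $C_t^l=I$ by $1,2,\dots$ forward from $t=1$, and by $0,-1,\dots$ backward from $t=0$. At the time numbered $s$, let $C_t^{l+1}$ be the right half of $I$ if $\varepsilon_s^I=1$, and the left half otherwise. Let $V_t$ be the point to which $C_t^l$ shrinks. Put $X_t=F^{-1}(V_t)$, where $F$ is the distribution function of $f$.

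The sign sequences are stationary and independent, so the conditional law of $C^{l+1}$ given $C^l$ does not depend on where the numberings start. This has two consequences, both by induction on the level. First, $\{V_t\}$ is strictly stationary, and its marginal is uniform because the signs are fair. Second, the conditional law of $(V_t)_{t>j}$ given $C^l$ depends only on $(C_t^l)_{t>j}$, and likewise for the times $t\le0$.

\emph{Strong mixing.} Let $A$ and $B$ be events of $(V_t)_{t\le0}$ and $(V_t)_{t>j}$. By the second consequence,
\begin{equation}
|\operatorname{Cov}(1_A,1_B)|\le\alpha_{j+1}(C^l)+\E|\operatorname{Cov}(1_A,1_B\mid C^l)|. \label{cov}
\end{equation}
The signs at levels $l'\ge l$ are independent of $C^l$. Given $C^l$, the event $A$ depends only on those with nonpositive index, and $B$ only on those with positive index. For large $l$, the events of Lemma \ref{signs}(i) hold for all these sequences with probability at least $1-2^{1-l}$, and conditioning on them keeps the sequences independent. The maximal correlation for a countable family of independent pairs is the supremum of the maximal correlations of the pairs (Cs\'aki and Fischer, 1963; Bradley, 2005, Theorem 5.1). So the last term of (\ref{cov}) is at most $\sup_{l'\ge l}\varrho_{l'}+6\cdot2^{-l}$, which tends to zero as $l\to\infty$.

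It remains to check that each $C^l$ is strongly mixing. Let $n_I(j)$ be the number of times $1\le t\le j$ with $C_t^l=I$. Then $n_I(j)\to\infty$ almost surely, because each sign sequence takes both values infinitely often. Let $\beta^{(l)}_j$ be the coefficients of the $l$th sign sequence. The decomposition (\ref{cov}), applied to events of $C^{l+1}$, gives
\[
\alpha_{j+1}(C^{l+1})\le\alpha_{j+1}(C^l)+\sum_{|I|=2^{-l}}\E\beta^{(l)}_{1+n_I(j)} .
\]
By induction every $C^l$ is strongly mixing. Hence so are $\{V_t\}$ and $\{X_t\}$.

\emph{Error bound.} With probability at least $1-2/n$, Lemma \ref{signs}(ii) holds for all intervals of level $l\le\log_2n$. Work on this event, and put $D_l=\max_{|I|=2^{-l}}|n_I(n)-n2^{-l}|$. The two halves of $I$ receive $\frac12(n_I(n)\pm\sum_{s=1}^{n_I(n)}\varepsilon_s^I)$ points. Therefore $D_0=0$ and
\[
D_{l+1}\le\tfrac12\Big(D_l+\lambda_l\sqrt{n2^{-l}+D_l}+\omega_n\Big)\le0.6\,D_l+\lambda_l\sqrt{n2^{-l}}+2\omega_n^2 .
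\]
Since $0.6\sqrt2<1$, iteration gives, for $\frac34\kappa\log_2n\le l\le\log_2n$,
\[
D_l\le C(\epsilon_n+\omega_nn^{-c})\sqrt{n2^{-l}}+5\omega_n^2\le C\epsilon_n\sqrt{n2^{-l}}+5\omega_n^2 .
\]
An interval of length at most $Ch$, with $h\le n^{-\kappa}$, is a union of at most two dyadic intervals of each of these levels and at most two remainders, each inside a dyadic interval of the last level. The number of $V_t$ in it therefore differs from its mean by at most $C\epsilon_n\sqrt{nh}+n^{o(1)}$. Since $f$ is bounded, the same is true of the $X_t$. Integration by parts gives
\[
nh\sup_w|\widehat f_h(w)-\E\widehat f_h(w)|\le C\epsilon_n\sqrt{nh}+n^{o(1)} .
\]
Divide by $\sqrt{nh}\ge n^{\kappa/2}$. \QED

\pf{Theorem \ref{ES}} Theorem 1 of Doukhan, Massart and Rio (1995) states that, when $\sum_j\beta_j<\infty$, the empirical process of a class converges weakly if its bracketing entropy integral in their norm $\Vert\cdot\Vert_{2,\beta}$ is finite. The indicator of an event of probability $u$ has squared norm at most $u+\sum_{j\ge1}\min(\beta_j,u)=O(u^{\epsilon/(1+\epsilon)})$. The class $\{\varphi_21(W\le w):w\in\R\}$ is covered by $O(1/u)$ brackets whose widths are such indicators, so its entropy integral is finite. Integration by parts then gives
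\[
\sup_{a_n\le h\le b_n}\sup_w|\widehat T_{\psi_2,h}(w)-\E\widehat T_{\psi_2,h}(w)|=O_{\PP}(n^{-1/2}a_n^{-1})=o_{\PP}(1).
\]
By continuity and $\int K=1$, $\widehat T_{\psi_2,h}\to T_{\psi_2}$ in probability, uniformly in $h$ and on compact subsets of $\mathcal O$.

With $\ell(w)=(1,-CES(w))^\top$ we have
\[
\widehat{CES}_h(w)-CES(w)=\frac{\ell(w)^\top\big(\widehat T_{\psi_1,h}(w)-T_{\psi_1}(w),\ \widehat T_{\psi_2,h}(w)-T_{\psi_2}(w)\big)^\top}{\widehat T_{\psi_2,h}(w)} .
\]
The statement established in the proof of Theorem \ref{main} applies to the numerator. As there are no ties, $\sigma^2=T_{\psi_2}s^2$. Given $\gamma>0$, cover $\mathcal O$ by countably many open intervals, with compact closures in $\mathcal O$, on each of which $T_{\psi_2}$ varies by a factor at most $1+\gamma$. On each such interval $\mathcal O'$ the lower bound holds with every constant less than $(1+\gamma)^{-1}\Vert K\Vert_2\esssup_{\mathcal O'}s/\sqrt{T_{\psi_2}}$. For small $\gamma$ and a suitable $\mathcal O'$, this number exceeds $c_0$. \QED

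\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alvarez, L. A. F. and C. C. X. Pinto (2023). A maximal inequality for local empirical processes under weak dependence. arXiv:2307.01328.

Bradley, R. C. (1990). On $\rho$-mixing except on small sets. \emph{Pacific J. Math.} 146, 217--226.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surveys} 2, 107--144.

Cs\'aki, P. and J. Fischer (1963). On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 8, 27--51.

Doukhan, P., P. Massart and E. Rio (1995). Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 393--427.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174, 103--131.

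Einmahl, U. and D. M. Mason (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. \emph{J. Theoret. Probab.} 13, 1--37.

Einmahl, U. and D. M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 1380--1403.

Escanciano, J. C. (2020). Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951.

Gin\'e, E. and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 907--921.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24, 726--748.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.

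Liu, W. and W. B. Wu (2010). Simultaneous nonparametric inference of time series. \emph{Ann. Statist.} 38, 2388--2421.

Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.} 40, 1132--1170.

Marton, K. and P. C. Shields (1994). Entropy and the consistent estimation of joint distributions. \emph{Ann. Probab.} 22, 960--977.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. \emph{Ann. Statist.} 26, 2014--2048.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Stout, W. F. (1974). \emph{Almost Sure Convergence}. Academic Press.

Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Ann. Probab.} 10, 86--107.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

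Varron, D. and I. Van Keilegom (2012). Uniform in bandwidth exact rates for a class of kernel estimators. arXiv:1201.5507.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields} 107, 467--492.

\endgroup
\end{document}
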